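\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\avg}{\operatorname{avg}_i}

\title{NeSAC: A Nested Stochastic Average Control Method with Optimal Round Complexity for Every Local Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated optimization, only $S$ random clients out of $N$ work in each round, and each can afford only $T$ gradient evaluations on its $M$ samples. For smooth strongly convex losses, LoSAC was given an $\mathcal O(1/R)$ guarantee after $R$ rounds in this setting. Later accelerated methods either read a whole local dataset at every visit, or have bounds that multiply the variance of client sampling by the age of the per-sample gradients. We propose NeSAC, which controls client sampling and data sampling on two separate time scales. For condition number $\kappa\ge NM$ and small relative error $\varepsilon$, it needs
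\[
\mathcal O\Big(\sqrt\kappa\,\Big(1+\frac{\sqrt N}{S}+\frac{\sqrt{NM}}{ST}\Big)\log\frac1\varepsilon\Big)
\]
rounds. Hence $\sqrt M$ gradients per visit are as good as unlimited local computation, and the best earlier bound known to us improves by a factor of up to $M^{1/4}$. We also prove a matching lower bound for all randomized methods. Together, our bounds determine the minimax number of rounds up to absolute constants, for every cohort size, local budget and condition number. For $T\ge7$, no client stores a vector and the server stores only logarithmically many.
\end{abstract}

\section{Introduction}

Federated optimization (FedOpt) trains one model from data that stay on many clients \cite{fedavg}. The server does not control which clients are available, and an available client may have time to process only a small part of its data. Each round therefore sees a sample of the clients and, within each of them, a sample of the data.

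Chen et al.\ \cite{losac} designed LoSAC for this situation. It keeps a table of delayed gradients on every client, together with a running estimate of the global gradient. For smooth strongly convex losses, their main theorem bounds a weighted average of the optimality gaps by $\mathcal O(1/R)$. It assumes gradient estimates with uniformly bounded second moments, which a strongly convex function cannot have on all of $\R^d$. Accelerated linear rates without this assumption are now known \cite{5gcs,tamuna,he,recfeddyn}, but two challenges remain.

(1) \emph{The limited local budget.} These rates need at least one exact local gradient per visit, that is, $T\ge M$. For $T<M$ the per-sample information becomes older, and the existing accelerated analysis charges this age to the variance of client sampling as well.

(2) \emph{The storage.} LoSAC stores one vector per sample or block of samples, and the later methods store at least one per client.

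We address both challenges by nesting two control variates, each with its own anchor point and momentum term. Our contributions are the following.
\begin{itemize}
\item We propose NeSAC and prove an accelerated linear rate for every $S$ and $T$ (Theorem~\ref{thm:upper}). The terms due to client sampling and to data sampling add up, with no mixed term. This is the main new point. The result allows unbalanced datasets and a nonsmooth regularizer. It needs no bound on gradients or heterogeneity, and no round with full participation.
\item We prove that no randomized method is faster by more than an absolute constant (Theorem~\ref{thm:lower}). This identifies the budget at which the linear speedup in $T$ ends (Corollary~\ref{cor}).
\item We show that, for $T\ge7$, the optimal rate needs no gradient table. The whole system stores a number of vectors that is logarithmic in $NMR$, with high probability (Lemma~\ref{lem:memory}).
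\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} explains what a single anchor loses and presents NeSAC. Section~\ref{sec:theory} states the guarantees, which are proved in the appendices.

\medskip\noindent\textbf{Mathematical notations:}
We write $[n]=\{1,\dots,n\}$ and $\avg=\frac1N\sum_{i=1}^N$. The norm is Euclidean, logarithms are natural, and a superscript $+$ marks a value after one iteration. The symbols $\mathcal O,\Omega,\Theta$ hide absolute constants only. A function is $L$-smooth if its gradient is $L$-Lipschitz. We set $D_h(\xi,x)=h(\xi)-h(x)-\ip{\nabla h(x)}{\xi-x}$.

\section{Related Work}\label{sec:related}

\subsection{Stochastic Optimization}
For a strongly convex sum of $n$ smooth convex functions, SVRG \cite{svrg} and SAGA \cite{saga} converge linearly. Katyusha \cite{katyusha} pulls the query point towards the SVRG anchor and needs $\mathcal O((n+\sqrt{n\kappa})\log\frac1\varepsilon)$ gradients. Our server step is a two-anchor version of its loopless variant L-Katyusha \cite{loopless,qian}. Woodworth and Srebro \cite{ws} proved a nearly matching lower bound for randomized methods. For $\kappa\ll n$, Hannah et al.\ \cite{hannah} showed that the coefficient of $\log\frac1\varepsilon$ can be lowered to $n/\log(n/\kappa)$, and the same effect appears in our bound. We also borrow two other ideas. Reference points on several time scales were used for nonconvex problems in \cite{snvrg}, and $k$-SVRG \cite{ksvrg} replaces a gradient table by a few shared snapshots.

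\subsection{Federated Optimization}
With exact local gradients, SCAFFOLD \cite{scaffold} converges linearly under client sampling. ProxSkip \cite{proxskip} and its variance-reduced version \cite{vrproxskip} accelerate communication under full participation. Client sampling is supported by 5GCS \cite{5gcs}, TAMUNA \cite{tamuna} and, recently, REC-FedDyn \cite{recfeddyn}. RGEM \cite{rgem} treats $S=1$. The best dependence on $S$ that we know comes from the analysis of ADIANA \cite{adiana} by He, Huang and Yuan \cite{he}, applied to the compressor that transmits with probability $S/N$. As in ADIANA, our client-level control variates track gradients at a randomly refreshed anchor.

VR-DIANA \cite{vrdiana} places a client-level control variate on top of sample-level variance reduction, for compression and without acceleration. Two-level sampling for nonconvex objectives is studied in \cite{dashapp,silage}. Another line of work obtains faster rates from Hessian similarity \cite{svrs,scaffoldsim}, which we do not assume. Table~\ref{tab} compares the guarantees.

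\begin{table}[t]
\centering\small
\caption{Rounds when all three condition numbers of Assumption~\ref{ass} equal $\kappa\ge NM$, with logarithms omitted. The ADIANA row uses independent participation with mean cohort size $S$. The L-Katyusha row is for $T\le M$ and $S\le N/2$, and it also needs full passes over all data (Section~\ref{sec:naive}).}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Rounds & Local budget & Stored vectors\\
\midrule
LoSAC \cite{losac} & proportional to $1/\varepsilon$ & $T$ large & $NM$\\
SCAFFOLD \cite{scaffold} & $\kappa$ & $T\ge M$ & $N$\\
\cite{5gcs,tamuna,recfeddyn} & $\sqrt{N\kappa/S}$ & $T\ge M$ & $N$\\
ADIANA \cite{he} & $\sqrt\kappa\,(1+\sqrt N/S)$ & $T\ge M$ & $N$\\
L-Katyusha \cite{qian} & $\sqrt\kappa\,(1+\sqrt{NM}/(S\sqrt T))$ & $T$ on average & $1$\\
NeSAC & $\sqrt\kappa\,(1+\sqrt N/S+\sqrt{NM}/(ST))$ & any $T$ & logarithmic if $T\ge7$\\
Lower bound & $\sqrt\kappa\,(1+\sqrt N/S+\sqrt{NM}/(ST))$ & any $T$ & unrestricted\\
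\bottomrule
\end{tabular}
\end{table}

\section{NeSAC Algorithm}\label{sec:alg}

There are $N\ge2$ clients, and client $i$ holds $n_i\le M$ samples. The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x)=f(x)+\Psi(x),\qquad f=\frac1N\sum_{i=1}^Nf_i,\qquad f_i=\frac1{n_i}\sum_{j=1}^{n_i}f_{i,j}.
\end{equation}
The unnormalized local sums of \cite{losac} take this form once each summand is multiplied by $n_i$.

\begin{assumption}\label{ass}
The regularizer $\Psi$ is proper, closed, convex and known to the server. Moreover:
\begin{itemize}
\item[A1.] Every $f_{i,j}$ is convex, and $f$ is $\mu$-strongly convex with $\mu>0$.
\item[A2.] Every $f_{i,j}$ is $L$-smooth, every $f_i$ is $L_c$-smooth, and $f$ is $L_g$-smooth, where
\[
2\mu\le L_g\le L_c\le L,\qquad L_c\le NL_g,\qquad L\le ML_c .
\]
\end{itemize}
\end{assumption}
The displayed relations lose no generality. By convexity, the smallest valid smoothness constants satisfy them, after halving $\mu$ if necessary. We put
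\[
\kappa=\frac L\mu,\quad\kappa_c=\frac{L_c}\mu,\quad\kappa_g=\frac{L_g}\mu,\quad p=\frac SN,\quad\Lambda=\log\frac N{N-S},
\]
with $1/\Lambda=0$ if $S=N$. Note that $1/\Lambda\le1/p\le1+1/\Lambda$. Let $x^*$ be the minimizer, $\Phi(x)=F(x)-F(x^*)$, and $x^0\in\operatorname{dom}\Psi$ the starting point.

\begin{definition}[Federated method]\label{def}
In each round, a cohort $\cS\subseteq[N]$ of size $S$ is drawn uniformly, independently of everything else. The server sends a message to each $i\in\cS$. That client makes at most $T$ adaptive queries $(j,\xi)\mapsto(f_{i,j}(\xi),\nabla f_{i,j}(\xi))$ and replies. The other clients are idle. Messages, memory, query points and randomness are unrestricted. After $R$ rounds the server outputs $\hat x$. The method has \emph{accuracy $\varepsilon$} if $\E\,\Phi(\hat x)\le\varepsilon\,\Phi(x^0)$ on every problem satisfying Assumption~\ref{ass}. We denote by $R^*(\varepsilon)$ the least $R$ for which such a method exists in every dimension.
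\end{definition}

\subsection{Naive Acceleration with One Anchor}\label{sec:naive}
A natural attempt is to run L-Katyusha on the $ST$ samples seen in a round. Suppose that the anchor is refreshed with probability $b$, and that the variance of the estimator is at most $A$ times the Bregman divergence between anchor and query point. Then \cite[Theorem 3.2]{qian} gives $\mathcal O((1/b+\sqrt{\kappa_g}+\sqrt{A/(\mu b)})\log\frac1\varepsilon)$ iterations. Two-level sampling has $A=\mathcal O(L_c/S+L/(ST))$. Even if full passes over the data are allowed and their cost is amortized, the budget forces $b=\mathcal O(ST/(NM))$.

\subsubsection{Limitation of One Anchor}
For $T\le M$, the term $\sqrt{A/(\mu b)}$ becomes
\begin{equation}\label{eq:mixed}
\frac{\sqrt{N\kappa_c}}S\sqrt{\frac MT}+\frac{\sqrt{NM\kappa}}{ST}.
\end{equation}
The first summand pairs the client-level variance $L_c/S$ with the sample-level delay $NM/(ST)$. However, a client returns every $N/S$ rounds. It cannot compute its exact gradient that often, but we will see that a noisy estimate is enough to remove the factor $\sqrt{M/T}$.

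\subsection{Nested Stochastic Average Control}
The server keeps a fast anchor $u$ for the clients and a slow anchor $w$ for the samples. Let
\[
B=\min\{\max\{1,\lfloor T/7\rfloor\},M\},\qquad m=\lceil M/B\rceil,
\]
and split each $[n_i]$ into $m$ blocks of size at most $B$. Blocks may be empty.

\emph{Sample level.} Client $i$ has a counter $k_i\in[m]$ and two past values $w_i,w_i'$ of $w$. They define its delayed gradients:
\[
y_{i,j}=\begin{cases}\nabla f_{i,j}(w_i')&\text{if $j$ is in one of the first $k_i$ blocks},\\ \nabla f_{i,j}(w_i)&\text{otherwise},\end{cases}\qquad\bar y_i=\frac1{n_i}\sum_jy_{i,j}.
\]
To \emph{advance} the table is to set $k_i\leftarrow k_i+1$ if $k_i<m$, and $(w_i,w_i',k_i)\leftarrow(w_i',w,1)$ otherwise. This changes one block. For a list $J$ of $B$ indices, define
\begin{equation}\label{eq:G}
r_i(\xi;J)=\frac1B\sum_{j\in J}\big(\nabla f_{i,j}(\xi)-y_{i,j}\big),\qquad G_i(\xi;J)=\bar y_i+r_i(\xi;J).
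\end{equation}

\emph{Client level.} The control variate $h_i$ is the estimate $G_i(u;J)$ formed at the last visit of client $i$. The server maintains the global gradient estimate $\phi=\avg h_i$.

\emph{Parameters.} The anchors $u$ and $w$ are refreshed with probabilities $a$ and $b$, and have momentum weights $\beta$ and $\gamma$. We use
\begin{equation}\label{eq:par}
\begin{gathered}
t=\max\Big\{1,\frac14\log\frac{NM}\kappa\Big\},\quad\rho=\min\Big\{1,\frac tm\Big\},\quad a=\frac p2,\quad b=\frac{p\rho}4,\\
A_w=\frac{1000\,e^{2m\rho}L}{SB},\quad A_u=\frac{36L_c}S+A_w,\quad\Gamma=4\Big(L_g+\frac{A_u}a+\frac{A_w}b\Big),\\
\theta=\min\Big\{\frac b4,\sqrt{\frac\mu{2\Gamma}}\Big\},\quad s=\frac1{4(L_g+A_u)},\quad\beta=sA_u,\quad\gamma=sA_w,\\
c_u=\frac\beta{a-\theta},\quad c_w=\frac\gamma{b-\theta},\quad C=1+c_u+c_w,\quad\tau=\theta C,\quad\eta=\frac s\tau .
\end{gathered}
\end{equation}

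\emph{Warm-up.} The method starts with $R_0=\lceil m+2(m+\log(2N/\varepsilon))/\Lambda\rceil$ rounds. At its $k$th visit, $k\le m$, a client uploads the contribution of its $k$th block to $\nabla f(x^0)$, and the server adds these up. If some client is visited fewer than $m$ times, the method outputs $x^0$. Otherwise it runs Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{NeSAC}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{server input:} $z=v=u=w=x^0$ and $\phi=\nabla f(x^0)$.
\STATE \textbf{client $i$'s input:} $w_i=w_i'=x^0$, $k_i=m$ and $h_i=\nabla f_i(x^0)$.
\FOR{$r=1,\dots,R$}
\STATE The server sets $x=\tau z+\beta u+\gamma w+(1-\tau-\beta-\gamma)v$ and sends $(x,u,w)$ to the cohort $\cS$.
\FOR{$i\in\cS$ in parallel}
\STATE Advance the table. Draw a list $J$ of $B$ independent uniform indices from $[n_i]$.
\STATE Send $g_i=G_i(x;J)-h_i$ and $\Delta h_i=G_i(u;J)-h_i$. Set $h_i\leftarrow G_i(u;J)$.
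\ENDFOR
\STATE Set $g=\phi+\frac1S\sum_{i\in\cS}g_i$, and then $\phi\leftarrow\phi+\frac1N\sum_{i\in\cS}\Delta h_i$.
\STATE Set $z^+=\arg\min_\xi\{\ip g\xi+\Psi(\xi)+\frac\mu2\norm{\xi-x}^2+\frac1{2\eta}\norm{\xi-z}^2\}$.
\STATE With independent coins, set $u\leftarrow v$ with probability $a$ and $w\leftarrow v$ with probability $b$.
\STATE Set $v\leftarrow x+\tau(z^+-z)$, and then $z\leftarrow z^+$.
\ENDFOR
\STATE \textbf{output:} $\hat x^R=(v+c_uu+c_ww)/C$.
\end{algorithmic}
\end{algorithm}

\subsection{Implementation without Gradient Tables}\label{sec:impl}
Let $T\ge7$. None of $y_{i,j}$, $\bar y_i$ and $h_i$ has to be stored. Let $u_i$ and $J_i$ be the anchor and the list used at the last visit of client $i$. Initially $u_i=x^0$ and $J_i$ is arbitrary. Then $h_i=\bar y_i+r_i(u_i;J_i)$ between visits. Marking the table before and after advancing by ``old'' and ``new'', the two messages are
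\[
G_i(\xi;J)-h_i=(\bar y_i^{\rm new}-\bar y_i^{\rm old})+r_i^{\rm new}(\xi;J)-r_i^{\rm old}(u_i;J_i),\qquad\xi\in\{x,u\}.
\]
The first term involves one block and costs at most $2B$ gradients. The second costs $3B$ for both values of $\xi$ together, and the third costs $2B$. The total is at most $7B\le T$.

The server keeps one copy of each anchor that some client still refers to. For each client it records $k_i$, $J_i$ and the labels of $u_i,w_i,w_i'$, which are $B+4$ integers. A visit downloads six vectors and uploads two. The client keeps nothing but its data.

\begin{remark}[Budgets $T\le6$]\label{rem:small}
Here $B=1$, and we let the clients store $y_{i,j}$ and $h_i$. Each iteration takes three rounds with their own cohorts and lists. The first cohort supplies the $g_i$, the second updates its $h_i$, and the third advances its tables. The server then performs steps 9--12, summing over the respective cohorts. Every round costs at most one gradient per client.
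\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

We first bound the variance of $g$ and the storage. We then give the convergence result and the matching lower bound. Assumption~\ref{ass} and the parameters \eqref{eq:par} are in force throughout. We write $\E_r$ for the expectation given the state at the start of an iteration, and $D_\xi=D_f(\xi,x)$, where $x$ is the query point of that iteration.

\subsection{Global Variance Reduction}
Define the pseudometrics $d_i$ by $d_i(\xi,\xi')^2=\frac1{n_i}\sum_j\norm{\nabla f_{i,j}(\xi)-\nabla f_{i,j}(\xi')}^2$. We measure the errors of the two levels by
\begin{gather*}
P_i=e^{\rho(m-k_i)}d_i(w_i,w)^2+e^{\rho(2m-k_i)}d_i(w_i',w)^2,\qquad P=\avg P_i,\\
H=\avg\norm{h_i-\nabla f_i(u)}^2,\qquad Q=\frac1S\Big(\frac{4H}a+\frac{52P}{bB}\Big).
\end{gather*}
The exponents in $P_i$ count down the visits until the corresponding anchor is discarded.

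\begin{lemma}\label{lem:var}
We have $\E_rg=\nabla f(x)$ and
\[
\E_r\norm{g-\nabla f(x)}^2+\E_rQ^+\le(1-b/2)\,Q+A_u(D_u+D_v)+A_wD_w .
\]
\end{lemma}
The client-level variance $L_c/S$ does not appear in front of $D_w$. Therefore $\Gamma$ divides it only by the fast rate $a$, and the mixed term of \eqref{eq:mixed} does not arise.

\subsection{Storage}
\begin{lemma}\label{lem:memory}
Let $T\ge7$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the server of Section~\ref{sec:impl} holds $\mathcal O(\log(NMR/\delta))$ vectors after each of the first $R$ iterations.
\end{lemma}

\subsection{Convergence Result}
The progress of one iteration is measured by
\[
\mathcal L=\Phi(v)+c_u\Phi(u)+c_w\Phi(w)+\frac{\tau(1+\eta\mu)}{2\eta}\norm{z-x^*}^2+sQ .
\]
\begin{lemma}\label{lem:round}
Every iteration satisfies $\E_r\mathcal L^+\le(1-\theta)\mathcal L$. Initially, $\mathcal L\le2C\,\Phi(x^0)$.
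\end{lemma}

To state the resulting complexity, let
\begin{equation}\label{eq:K}
\mathcal K=\sqrt{\kappa_g}+\frac{\sqrt{N\kappa_c}}S+\frac{NM}{ST\log\big(1+\sqrt{NM/\kappa}\big)},\qquad
\mathcal R(\varepsilon)=\frac{\log(N/\varepsilon)}\Lambda+\frac{NM}{ST}+\mathcal K\log\frac1\varepsilon .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $1\le S\le N$ and $M,T\ge1$. Algorithm~\ref{alg} satisfies
\[
\E\,\Phi(\hat x^R)\le2(1-\theta)^R\,\Phi(x^0),\qquad\frac1\theta=\mathcal O\Big(\frac NS+\mathcal K\Big).
\]
For $0<\varepsilon\le1/20$, NeSAC has accuracy $\varepsilon$ after $\mathcal O(\mathcal R(\varepsilon))$ rounds, including the warm-up.
\end{theorem}

\subsection{Optimality and the Value of Local Work}
\begin{theorem}\label{thm:lower}
Let $1\le S\le N$, $M,T\ge1$ and $0<\varepsilon\le1/20$. Then $R^*(\varepsilon)=\Omega(\mathcal R(\varepsilon))$, and hence
\[
R^*(\varepsilon)=\Theta(\mathcal R(\varepsilon)).
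\]
The lower bound holds even if $\Psi=0$, all $n_i=M$, and every $f_{i,j}$ is $\mu$-strongly convex.
\end{theorem}

If $\kappa\ge NM$, the last term of $\mathcal K$ is $\Theta(\sqrt{NM\kappa}/(ST))$ and absorbs $NM/(ST)$. If $\varepsilon\le1/N$, the first term of $\mathcal R(\varepsilon)$ is at most $2(N/S)\log\frac1\varepsilon$. This gives the following special case.

\begin{corollary}\label{cor}
If $\kappa_g=\kappa_c=\kappa\ge NM$ and $\varepsilon\le\min\{1/20,1/N\}$, then
\[
R^*(\varepsilon)=\Theta\Big(\sqrt\kappa\,\Big(1+\frac{\sqrt N}S+\frac{\sqrt{NM}}{ST}\Big)\log\frac1\varepsilon\Big).
\]
The number of rounds thus falls like $1/T$ up to $T^*=\sqrt M\min\{1,\sqrt N/S\}$, and by at most a constant factor afterwards.
\end{corollary}

For example, take $S\le\sqrt N$ and $T=\lceil\sqrt M\rceil$. NeSAC matches the rounds of ADIANA with a factor $\Theta(\sqrt M)$ less local work, and it improves \eqref{eq:mixed} by a factor $\Theta(M^{1/4})$ at equal work.

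NeSAC has no local models, so there is no model divergence to correct. Theorem~\ref{thm:lower} does cover methods with local model updates. Under Assumption~\ref{ass} alone, such updates cannot improve the worst-case order.

\section{Conclusion}
In the setting of LoSAC, the minimax number of rounds is $\Theta(\mathcal R(\varepsilon))$. It is attained by refreshing the client-level and sample-level control variates at different speeds. Our results are theoretical, and we report no experiments. The constants are not optimized, the method uses the values of $\mu,L_g,L_c,L$, and the lower bound is for large dimension.

\appendix

\section{Useful Lemmas}
A convex $L$-smooth function $h$ satisfies $\norm{\nabla h(\xi)-\nabla h(x)}^2\le2LD_h(\xi,x)$. Conversely, a convex $C^1$ function with $D_h(\xi,x)\le\frac L2\norm{\xi-x}^2$ for all $\xi,x$ is $L$-smooth \cite[Theorem 2.1.5]{nesterov}. Averaging the first fact and using $\norm{\alpha+\alpha'}^2\le2\norm\alpha^2+2\norm{\alpha'}^2$ gives
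\begin{equation}\label{eq:coco}
\begin{aligned}
\avg d_i(\xi,x)^2&\le2LD_\xi,&\avg\norm{\nabla f_i(\xi)-\nabla f_i(x)}^2&\le2L_cD_\xi,\\
\avg d_i(\xi,\xi')^2&\le4L(D_\xi+D_{\xi'}),&\avg\norm{\nabla f_i(\xi)-\nabla f_i(\xi')}^2&\le4L_c(D_\xi+D_{\xi'}).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:visits}
Let $k\ge1$ be an integer and $y>0$. With probability at least $1-e^{-y}$, every client is sampled at least $k$ times in a given window of $Z_k(y)=\lceil k+2(k+\log N+y)/\Lambda\rceil$ rounds.
\end{lemma}
\begin{proof}
The case $S=N$ is trivial. Otherwise, fix a client. The numbers $Y_1,\dots,Y_k$ of rounds that it misses before its successive visits are independent, with $\Pr(Y_l=n)=p(1-p)^n$. Hence
\[
\E e^{\Lambda Y_l/2}=\frac p{1-\sqrt{1-p}}=1+\sqrt{1-p}\le e .
\]
By Markov's inequality, $\sum_lY_l>2(k+\log N+y)/\Lambda$ has probability at most $e^{-y}/N$. A union bound over the clients finishes the proof.
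\end{proof}

\begin{lemma}\label{lem:link}
Let $\norm\omega\le\sqrt2$, $0<\delta\le1$ and $\ell(x)=\frac12(|\ip\omega x|-\delta\norm x)_+^2$. Then $\ell$ is $C^1$, and both $\ell$ and $\nabla\ell$ vanish where $|\ip\omega x|\le\delta\norm x$. Moreover, for all $x,h$,
\[
\big|\ell(x)-\tfrac12\ip\omega x^2\big|\le2\delta\norm x^2,\qquad-3\delta\norm h^2\le D_\ell(x+h,x)\le\tfrac12\ip\omega h^2+3\delta\norm h^2 .
\]
\end{lemma}
\begin{proof}
Let $\varrho(x)=|\ip\omega x|-\delta\norm x$ and $U=\{\varrho>0\}$. Since $\varrho$ is Lipschitz, $\ell$ is differentiable with zero gradient outside $U$. On $U$, with $n=x/\norm x$,
\[
\nabla\ell=\varrho\,(\pm\omega-\delta n),\qquad\nabla^2\ell=(\pm\omega-\delta n)(\pm\omega-\delta n)^\top-\frac{\delta\varrho}{\norm x}(I-nn^\top).
\]
So $\nabla\ell$ is continuous on $\R^d$, and $\norm{\nabla^2\ell-\omega\omega^\top}\le3\sqrt2\delta+\delta^2\le6\delta$ on $U$. The set $U$ is given by a quadratic inequality, so it meets a segment in finitely many intervals. Integrating along the segment gives the bounds on $D_\ell$. The remaining bound follows from $0\le\alpha^2-(\alpha-\alpha')_+^2\le2\alpha\alpha'$ for $\alpha,\alpha'\ge0$.
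\end{proof}

\section{Proof of Lemma \ref{lem:var}}
Put $W=e^{2m\rho}\ge1$. A tilde marks a value after the client updates and before the coins of step 11.

\emph{The tables.} Advancing multiplies $P_i$ by at most $e^{-\rho}$. This is clear if $k_i<m$. If $k_i=m$, the new value is $e^{\rho(m-1)}d_i(w_i',w)^2$ in terms of the old $w_i'$, whereas the old value is at least $e^{\rho m}d_i(w_i',w)^2$. Each client advances with probability $p$, and $e^{-\rho}\le1-\rho/2$. Hence $\E_r\tilde P\le(1-2b)P$.

If $w$ is replaced by $v$, the triangle inequality and \eqref{eq:coco} give
\[
P^+\le2\tilde P+4W\avg d_i(w,v)^2\le2\tilde P+16WL(D_w+D_v).
\]
Otherwise $P^+=\tilde P$. Since $(1+b)(1-2b)\le1-b$,
\begin{equation}\label{eq:P}
\E_rP^+\le(1-b)P+16bWL(D_w+D_v).
\end{equation}

\emph{The local estimates.} Both weights in $P_i$ are at least one, and advancing does not increase $P_i$. So the table satisfies $\frac1{n_i}\sum_j\norm{y_{i,j}-\nabla f_{i,j}(w)}^2\le P_i$ both before and after advancing. The table that client $i$ uses if it is sampled is determined by the state at the start of the iteration. For $\xi\in\{x,u\}$, the estimate $G_i(\xi;J)$ therefore has mean $\nabla f_i(\xi)$ and variance
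\[
\sigma_i^2(\xi)\le\frac1{Bn_i}\sum_j\norm{\nabla f_{i,j}(\xi)-y_{i,j}}^2\le\frac2B\big(d_i(\xi,w)^2+P_i\big).
\]
By \eqref{eq:coco},
\begin{equation}\label{eq:sigma}
\avg\sigma_i^2(x)\le\frac{4LD_w+2P}B,\qquad\avg\sigma_i^2(u)\le\frac{8L(D_u+D_w)+2P}B .
\end{equation}

\emph{The client control variates.} We have $\E_r\tilde H=(1-2a)H+2a\avg\sigma_i^2(u)$. If $u$ is replaced by $v$, then $H^+\le2\tilde H+8L_c(D_u+D_v)$. Otherwise $H^+=\tilde H$. Using $(1+a)(1-2a)\le1-a$, $2a(1+a)\le3a$ and \eqref{eq:sigma}, we get
\begin{equation}\label{eq:H}
\E_rH^+\le(1-a)H+\frac aB\big(24L(D_u+D_w)+6P\big)+8aL_c(D_u+D_v).
\end{equation}

\emph{The search direction.} The updates preserve $\phi=\avg h_i$. With $\zeta_i=\nabla f_i(x)-h_i$, it follows that
\[
g-\nabla f(x)=\Big(\frac1S\sum_{i\in\cS}\zeta_i-\avg\zeta_i\Big)+\frac1S\sum_{i\in\cS}\big(G_i(x;J)-\nabla f_i(x)\big),
\]
where each client has its own list $J$. The first term is the error of a sample mean without replacement. It is centered and has second moment at most $\frac1S\avg\norm{\zeta_i}^2$. Given $\cS$, the summands of the second term are independent and centered. Thus $g$ is unbiased, and $V=\E_r\norm{g-\nabla f(x)}^2$ satisfies
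\begin{equation}\label{eq:V}
SV\le\avg\norm{\zeta_i}^2+\avg\sigma_i^2(x)\le2H+4L_cD_u+\frac{4LD_w+2P}B .
\end{equation}

Adding \eqref{eq:V}, $4/a$ times \eqref{eq:H}, and $52/(bB)$ times \eqref{eq:P} yields
\begin{align*}
S(V+\E_rQ^+)\le{}&\Big(1-\frac a2\Big)\frac{4H}a+\Big(1-\frac b2\Big)\frac{52P}{bB}+\Big(36L_c+\frac{96L}B\Big)D_u\\
&+\Big(32L_c+\frac{832WL}B\Big)D_v+\frac{(100+832W)L}BD_w .
\end{align*}
The lemma follows from $a\ge b$ and the definitions of $A_u$ and $A_w$.

Each of \eqref{eq:P}, \eqref{eq:H} and \eqref{eq:V} uses only the law of the cohort that performs the corresponding update, and \eqref{eq:sigma} also holds for tables that have not advanced. So the proof covers the schedule of Remark~\ref{rem:small} as well. \qed

\section{Proof of Lemma \ref{lem:round}}
\emph{The parameters.} We have $\gamma\le\beta\le1/4$, $2b\le a\le1/2$ and $\theta\le b/4$. Hence $c_u\le2\beta/a$, $c_w\le2\gamma/b$ and
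\[
\tau\le\theta\Big(1+\frac1{2a}+\frac1{2b}\Big)\le\frac\theta b\le\frac14,\qquad\frac Cs\le4(L_g+A_u)+\frac{2A_u}a+\frac{2A_w}b\le\Gamma .
\]
Put $\lambda=1-\tau-\beta-\gamma$. Then
\begin{equation}\label{eq:facts}
\lambda\ge\frac14\ge\beta,\qquad L_g\tau\eta=L_gs\le\frac14,\qquad\eta\mu=\frac{s\mu}{\theta C}\ge\frac\mu{\theta\Gamma}\ge2\theta .
\end{equation}

\emph{The server step.} Let $\hat F(\xi)=f(x)+\ip{\nabla f(x)}{\xi-x}+\Psi(\xi)=F(\xi)-D_\xi$. This function is convex, and $v^+=\tau z^++\beta u+\gamma w+\lambda v$. By smoothness and \eqref{eq:facts},
\begin{equation}\label{eq:smooth}
F(v^+)\le\tau\hat F(z^+)+\beta\hat F(u)+\gamma\hat F(w)+\lambda\hat F(v)+\frac\tau{4\eta}\norm{z^+-z}^2 .
\end{equation}
The objective of step 10 is $(\mu+1/\eta)$-strongly convex. Comparing its values at $z^+$ and $x^*$, and dropping $\frac\mu2\norm{z^+-x}^2$, we obtain
\begin{align*}
\ip g{z^+-x^*}+\Psi(z^+)-\Psi(x^*)\le{}&\frac\mu2\norm{x-x^*}^2+\frac1{2\eta}\norm{z-x^*}^2\\
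&-\frac1{2\eta}\norm{z^+-z}^2-\frac{1+\eta\mu}{2\eta}\norm{z^+-x^*}^2 .
\end{align*}
Unbiasedness and Young's inequality give
\[
\E_r\ip{\nabla f(x)-g}{z^+-x^*}=\E_r\ip{\nabla f(x)-g}{z^+-z}\le\eta V+\frac1{4\eta}\E_r\norm{z^+-z}^2 .
\]
Strong convexity of $f$ gives $\hat F(x^*)+\frac\mu2\norm{x-x^*}^2\le F(x^*)$. The sum of these three inequalities bounds $\E_r\hat F(z^+)$. We insert this bound into \eqref{eq:smooth}, where the terms in $\norm{z^+-z}^2$ cancel:
\begin{equation}\label{eq:step}
\begin{aligned}
\E_r\Big[\Phi(v^+)+\frac{\tau(1+\eta\mu)}{2\eta}\norm{z^+-x^*}^2\Big]\le{}&\frac\tau{2\eta}\norm{z-x^*}^2+\beta\Phi(u)+\gamma\Phi(w)+\lambda\Phi(v)\\
&+sV-\beta D_u-\gamma D_w-\lambda D_v .
\end{aligned}
\end{equation}

\emph{The contraction.} By Lemma~\ref{lem:var}, $\lambda\ge\beta$ and $\theta\le b/2$, the second line of \eqref{eq:step} plus $s\E_rQ^+$ is at most $(1-\theta)sQ$. Step 11 gives
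\[
\E_r\Phi(u^+)=(1-a)\Phi(u)+a\Phi(v),\qquad\E_r\Phi(w^+)=(1-b)\Phi(w)+b\Phi(v).
\]
In the resulting bound on $\E_r\mathcal L^+$, the coefficients of $\Phi(u)$, $\Phi(w)$ and $\Phi(v)$ are
\begin{gather*}
\beta+(1-a)c_u=(1-\theta)c_u,\qquad\gamma+(1-b)c_w=(1-\theta)c_w,\\
\lambda+ac_u+bc_w=1-\tau+\theta(C-1)=1-\theta .
\end{gather*}
The distance term contracts because $1\le(1-\theta)(1+\eta\mu)$ by \eqref{eq:facts}. This proves the first claim.

Initially $Q=0$, and $\norm{x^0-x^*}^2\le2\Phi(x^0)/\mu$. Hence, by \eqref{eq:facts},
\[
\mathcal L\le C\Phi(x^0)+\theta C\Big(1+\frac1{\eta\mu}\Big)\Phi(x^0)\le2C\Phi(x^0).\tag*{\qedsymbol}
\]

\section{Proof of Theorem \ref{thm:upper}}
By convexity, $\Phi(\hat x^R)\le\mathcal L/C$. So Lemma~\ref{lem:round} gives the first inequality.

Put $\chi=NM/\kappa$. Since $M/B\le m$, we have $\kappa/(SB)\le m/(p\chi)$. From \eqref{eq:par} and $a\ge b$,
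\[
\frac1\theta=\mathcal O\Big(\sqrt{\kappa_g}+\frac{\sqrt{N\kappa_c}}S+\frac Xp\Big),\qquad X=\frac1\rho+e^{m\rho}\sqrt{\frac m{\rho\chi}} .
\]
We claim that $X=\mathcal O(1+m/\log(1+\sqrt\chi))$. There are three cases.
\begin{itemize}
\item If $\chi\le e^4$, then $\rho=1/m$ and $X=m(1+e/\sqrt\chi)$, while $\log(1+\sqrt\chi)\le\min\{3,\sqrt\chi\}$.
\item If $\chi>e^4$ and $m\ge t$, then $\chi=e^{4t}$ and $\rho=t/m$. So $X=m/t+me^{-t}/\sqrt t\le2m/t$, while $\log(1+\sqrt\chi)\le3t$.
\item If $\chi>e^4$ and $m<t$, then $\rho=1$ and $X\le1+\sqrt t\,e^{-t}\le2$.
\end{itemize}
If $B<M$, then $B\ge T/14$, so $m/p\le28NM/(ST)$. If $B=M$, then $m=1$, and $L\le ML_c$ gives
\[
\frac1{p\log(1+\sqrt\chi)}\le\frac1p+\frac1{p\sqrt\chi}\le\frac NS+\frac{\sqrt{N\kappa_c}}S .
\]
In both cases $1/\theta=\mathcal O(N/S+\mathcal K)$.

The warm-up takes $R_0=\mathcal O(N/S+NM/(ST)+\log(N/\varepsilon)/\Lambda)$ rounds. By Lemma~\ref{lem:visits} it fails with probability at most $\varepsilon/2$, and then the error is $\Phi(x^0)$. Its outcome is independent of the later cohorts, lists and coins. So $\lceil\theta^{-1}\log(4/\varepsilon)\rceil$ further iterations, of at most three rounds each, give accuracy $\varepsilon$. Finally, $N/S\le1+1/\Lambda$ shows that the total is $\mathcal O(\mathcal R(\varepsilon))$. \qed

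\section{Proof of Lemma \ref{lem:memory}}
Fix an iteration and $y>0$. The point $u_i$ is the value of $u$ at the last visit of client $i$. The points $w_i,w_i'$ are values of $w$ at its last $2m$ visits. If there have been too few visits, some of these points equal $x^0$ instead.

Consider the last $Z_1(y)$ and the last $Z_{2m}(y)$ iterations, using the whole run if it is shorter. By Lemma~\ref{lem:visits}, with probability at least $1-2e^{-y}$, every $u_i$ is a value taken by $u$ in the first window, and every $w_i,w_i'$ is a value taken by $w$ in the second. There are at most $2+Y$ such values, where $Y$ counts the refreshes of $u$ in the first window and of $w$ in the second. It is a sum of independent Bernoulli variables, and $\Lambda\ge p$ and $m\rho\le t$ give
\[
\E Y\le aZ_1(y)+bZ_{2m}(y)=\mathcal O(\log(NM)+y).
\]
Since $\E e^Y\le e^{2\E Y}$, we have $\Pr(Y>2\E Y+y)\le e^{-y}$. Take $y=\log(3R/\delta)$ and a union bound over the iterations. Apart from the anchors, the server holds $\mathcal O(1)$ vectors. \qed

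\section{Proof of Theorem \ref{thm:lower}}
Suppose that accuracy $\varepsilon\le1/20$ is attainable in $R$ rounds in every dimension. Take $x^0=0$, $\Psi=0$ and $n_i=M$. We use random problems, for which the guarantee also holds on average. Given the cohorts and its random seed, the method is deterministic. We order its at most $RST$ queries by round, then by client index, then by local order. Symbols introduced in this appendix are local to it.

\subsection{Every Sample Must Be Read}
Let $d=1$ and
\[
f_{i,j}(x)=\frac\mu2x^2-\mu X_{i,j}x,\qquad X_{i,j}=\sigma+\zeta(\Xi_{i,j}-\bar\Xi),
\]
where $\sigma=\pm1$ is a uniform sign, the $\Xi_{i,j}$ are independent standard Gaussians with average $\bar\Xi$, and $\zeta>0$. Then $\Phi(x)/\Phi(0)=(x-\sigma)^2$.

Let $\mathcal B$ be the event that $RST<NM$ or that some client is never sampled. Fix the seed and a sequence of cohorts in $\mathcal B$. The method reads at most $NM-1$ distinct coefficients, and we reveal further ones until it has exactly that many. Given $\sigma$, the coefficients are exchangeable. By induction on the number read, the revealed values have the same law as $NM-1$ fixed coefficients, however they are chosen. This law is Gaussian with mean $\sigma\mathbf 1$ and nonsingular covariance $\zeta^2(I-\mathbf 1\mathbf 1^\top/(NM))$.

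The total variation distance between the laws for $\sigma=1$ and $\sigma=-1$ tends to zero as $\zeta\to\infty$. The output is a function of the revealed values, and $\frac12[(x-1)^2+(x+1)^2]\ge1$ for all $x$. So the conditional mean of $(\hat x-\sigma)^2$ is at least one minus this distance. Letting $\zeta\to\infty$ gives $\Pr(\mathcal B)\le\varepsilon$. In particular, $RST\ge NM$ and $RS\ge N$.

For $S<N$, let $Y$ be the number of clients that are never sampled, and $y=\E Y=Ne^{-\Lambda R}$. Two given clients both miss a round with probability at most $(1-p)^2$, so $\E Y^2\le y+y^2$. By Cauchy--Schwarz, $\varepsilon\ge\Pr(Y>0)\ge y/(1+y)$, and hence $y\le2\varepsilon$. We have shown
\begin{equation}\label{eq:base}
R\ge\frac{NM}{ST},\qquad R\ge\frac NS\ge1,\qquad R\ge\frac{\log(N/(2\varepsilon))}\Lambda .
\end{equation}

\subsection{Three Hidden Chains}
We use Nesterov's chain \cite{nesterov}, split among clients as in \cite{as}, and hidden by a random rotation and flat regions as in \cite{ws}. Our flat regions widen with $\norm x$, so the queries need not be bounded.

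Let $e_1,\dots,e_K$ be a uniformly random orthonormal family in $\R^d$, and let $\mu'=5\mu/4$. Given $\alpha>0$, let $q\in(0,1)$ solve $\alpha(1-q)^2=\mu'q$. Then $q^{-1/2}-q^{1/2}=\sqrt{\mu'/\alpha}$, so
\begin{equation}\label{eq:q}
\log(1/q)\le2\log\big(1+\sqrt{\mu'/\alpha}\big).
\end{equation}
Put $\omega_l=e_l-e_{l+1}$ for $l<K$ and $\omega_K=\sqrt{1-q}\,e_K$. Let the \emph{link} $\ell_l$ be the function of Lemma~\ref{lem:link} for $\omega_l$. For nonempty \emph{owner sets} $O_l\subseteq[N]\times[M]$, define
\[
f_{i,j}(x)=\frac{\mu'}2\norm x^2-\frac{\mu'}{1-q}\ip{e_1}x+\alpha\sum_{l:\,(i,j)\in O_l}\frac{NM}{|O_l|}\,\ell_l(x).
\]
Every link has weight $\alpha$ in $f$, whatever the owners are. We use three choices, each with a number $\nu$ that will bound the progress per round.
\begin{center}\small
\begin{tabular}{llccc}
\toprule
&Owner set $O_l$&$\alpha$&$\mu'/\alpha$&$\nu$\\
\midrule
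(a)&all samples of clients $i\le N/2$ ($l$ odd) or $i>N/2$ ($l$ even)&$\frac{L_g}{48}$&$\frac{60}{\kappa_g}$&$2$\\[3pt]
(b)&all samples of client $1$ ($l$ odd) or client $2$ ($l$ even)&$\frac{L_c}{16N}$&$\frac{20N}{\kappa_c}$&$\frac{4S}N$\\[3pt]
(c)&one uniform pair $(i,j)$, independent of everything else&$\frac L{16NM}$&$\frac{20NM}\kappa$&$\frac{6ST}{NM}$\\
\bottomrule
\end{tabular}
\end{center}
Set $k=\lfloor\nu R\rfloor+1$. By \eqref{eq:base}, $\nu R\ge1$, so $k\le2\nu R$. Fix $K>\max\{k,RST+1\}$ with $q^{2K}<q^{2k}/6$. We will choose $\delta$ small and then $d$ large.

\emph{Step 1: the problems are admissible.} We have $\sum_l\ip{\omega_l}h^2\le4\norm h^2$. By Lemma~\ref{lem:link}, for small $\delta$, a function of the above form whose link weights lie in $[0,\bar\alpha]$ is $\mu$-strongly convex and $(3\mu/2+4\bar\alpha)$-smooth. The weights in $(f,f_i,f_{i,j})$ are at most $(\alpha,3\alpha,3\alpha)$ in (a), $(\alpha,N\alpha,N\alpha)$ in (b), and $(\alpha,N\alpha,NM\alpha)$ in (c). By the relations in A2, they are at most $(L_g,L_c,L)/16$ in all cases. Since $3\mu/2\le3L_g/4$, Assumption~\ref{ass} holds.

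\emph{Step 2: missing directions cause error.} We claim that, for small $\delta$,
\begin{equation}\label{eq:gap}
|\ip{e_l}x|\le\tfrac\delta2\norm x\ \text{ for all }l>k\quad\Longrightarrow\quad\Phi(x)\ge\tfrac13q^{2k}\,\Phi(0).
\end{equation}
Let $f^\circ$ be the quadratic obtained from $f$ by setting $\delta=0$. By the equation for $q$, its gradient vanishes at $x^\circ=\sum_lq^{l-1}e_l$, and $\min f^\circ=-\mu'/(2(1-q))$. We have $|f(x)-f^\circ(x)|\le2\alpha K\delta\norm x^2$. Both functions are $\mu$-strongly convex, with minimizers of norm at most $\mu'/(\mu(1-q))$. So as $\delta\to0$, uniformly in $d$ and in the family $(e_l)$,
\[
x^*\to x^\circ,\qquad\Phi(0)\to\frac{\mu'}{2(1-q)} .
\]
Let $\Pi$ project onto the span of $e_{k+1},\dots,e_K$. For $x$ as in \eqref{eq:gap},
\[
\norm{\Pi x^*}\le\norm{x-x^*}+\sqrt K\delta\norm x\le(1+\sqrt K\delta)\norm{x-x^*}+\sqrt K\delta\norm{x^*}.
\]
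Also $\norm{\Pi x^\circ}^2=(q^{2k}-q^{2K})/(1-q^2)$ and $\Phi(x)\ge\frac\mu2\norm{x-x^*}^2$. Therefore, uniformly in such $x$,
\[
\frac{\Phi(x)}{\Phi(0)}\ge\frac45\cdot\frac{q^{2k}-q^{2K}}{1+q}-o(1).
\]
The leading term exceeds $q^{2k}/3$ by the choice of $K$, which proves \eqref{eq:gap}.

\emph{Step 3: directions are found one at a time.} Define an \emph{ideal run} of the method with a counter $\pi$, initially $1$. A query to $f_{i,j}$ is answered as if the links $l>\pi$ were absent. Afterwards, $\pi$ increases by one if $(i,j)\in O_\pi$. Thus, at all times, the answers so far involve only $e_1,\dots,e_\pi$.

We may therefore draw $e_{\pi+1}$ only when the counter increases. Given the cohorts, the seed, the owners and the vectors drawn so far, each $e_l$ with $l>\pi$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. Call a query point or the output $\xi$ \emph{good} if $|\ip{e_l}\xi|\le\frac\delta2\norm\xi$ for all $l$ larger than the current counter. By Markov's inequality and a union bound, some point is not good with probability at most
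\[
\frac{4K(RST+1)}{\delta^2(d-K)},
\]
which is at most $1/4$ for large $d$. At a good point, the links $l>\pi$ vanish together with their gradients. So if all points are good, the real run coincides with the ideal run.

\emph{Step 4: the counter moves slowly.} We show that the ideal run ends with $\pi\le k$ with probability at least $1/2$.

In (a), consecutive links belong to different halves of the clients. Within a round, all queries of one half precede those of the other. So $\pi$ increases at most twice per round.

In (b), $\pi$ increases at most once per visit of client $1$ or $2$. There are $2pR$ such visits on average, so there are at most $4pR$ with probability at least $1/2$.

In (c), fix the cohorts, the seed and the family $(e_l)$. Consider the event that the first $k$ increases occur at prescribed queries. Given $O_1,\dots,O_{l-1}$, the run does not depend on the later owners until the $l$th increase. So at most one value of $O_l$ produces that increase at the prescribed query. The event thus has probability at most $(NM)^{-k}$, and
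\[
\Pr(\pi>k)\le\binom{RST}k(NM)^{-k}\le\Big(\frac{eRST}{kNM}\Big)^k\le\frac e6<\frac12 .
\]

\emph{Step 5: conclusion.} By Steps 3 and 4, the real output satisfies the hypothesis of \eqref{eq:gap} with probability at least $1/4$. Hence $\varepsilon\ge q^{2k}/12$. For $\varepsilon\le1/20$ we have $\log\frac1{12\varepsilon}\ge\frac16\log\frac1\varepsilon$. Together with \eqref{eq:q} and $k\le2\nu R$, this gives
\[
R\ge\frac{\log(1/\varepsilon)}{48\,\nu\log\big(1+\sqrt{\mu'/\alpha}\big)} .
\]
We apply $\log(1+y)\le y$ in (a) and (b), and $\log(1+\sqrt{20}\,y)\le\sqrt{20}\log(1+y)$ in (c). The three cases give the three terms of $\mathcal K$, so $R=\Omega(\mathcal K\log\frac1\varepsilon)$. With \eqref{eq:base}, we conclude that $R=\Omega(\mathcal R(\varepsilon))$. \qed

\end{document}
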